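\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Ba}{B_{\mathrm{BPX}}}
\newcommand{\Bv}{B_{\mathrm V}}

\begin{document}

\title[Sharp Estimates for Multilevel Preconditioners]
{Sharp Estimates for Multilevel Preconditioners of Reaction-Diffusion Problems with Arbitrary Coefficient Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{65F10, 65N30, 65N55}
\keywords{Reaction-diffusion equations, multigrid, BPX, discontinuous coefficients, effective condition number, lower bounds}

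\begin{abstract}
We determine, up to constant factors, the effective condition numbers of the classical BPX and multigrid V-cycle preconditioners for reaction-diffusion problems in two and three dimensions. The formulas are explicit and hold for all piecewise-constant coefficients resolved by the coarsest mesh. They sharpen the upper bounds of Kolev, Xu and Zhu. In particular, the jump of the reaction coefficient enters only through its square root, and the worst case over all coefficients is of exact order $h^{-1/2}$ for the V-cycle and $h^{-1/2}|\log h|$ for BPX. For constant diffusion, the V-cycle converges uniformly for every reaction coefficient. We also show that standard multigrid with cycle index three in two dimensions, or five in three dimensions, has linear cost and an effective condition number bounded independently of the mesh size and of both coefficients.
\end{abstract}

\maketitle

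\section{Introduction}

This paper concerns multilevel preconditioning of the linear finite element equations for
\begin{equation}\label{eq:model}
\left\{\begin{array}{rl}
-\nabla\cdot(\omega\nabla u)+\rho\,u=f &\mbox{ in }\Omega,\\
u=0&\mbox{ on }\Gamma_D,\\
\omega\,\partial u/\partial n=g_N&\mbox{ on }\Gamma_N,
\end{array}\right.
\end{equation}
on a bounded Lipschitz polygon or polyhedron $\Omega\subset\mathbb R^d$, $d=2,3$. The coefficients $\omega>0$ and $\rho\ge0$ are constant on each of finitely many subdomains, and their values are arbitrary. The mesh has size $h=2^{-L}$ and comes from $L$ uniform refinements of a mesh that resolves the subdomains. We write $\cJ(\tau)=\max\tau/\min\tau$ for the jump of a coefficient $\tau$, with $\cJ(0)=1$.

For $\rho=0$, the BPX preconditioner \cite{BPX} and the V-cycle are uniform when $\omega$ is quasi-monotone \cite{DSW}. For general $\omega$, Oswald \cite{Os99} found the worst-case condition number of BPX. Xu and Zhu \cite{XZ08} proved that the effective condition number $\kappa_{m_0}$, which disregards one small eigenvalue for each of the $m_0$ floating subdomains, is $O(L^2)$ for both methods. This result has been carried over to bisection grids \cite{CHXZ} and to discontinuous Galerkin methods \cite{AHZZ}.

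For $\rho\ne0$, Olshanskii and Reusken \cite{OR} proved robustness of multigrid when $\omega$ is constant and $\cJ(\rho)$ is bounded. Kraus and Wolfmayr \cite{KW} obtained coefficient-independent bounds in two dimensions for a different method, the algebraic multilevel iteration with polynomial stabilization. The recent $hp$ Schwarz preconditioners of Li and Zheng \cite{LZ} for conforming reaction-diffusion problems require local comparability or chain conditions on the coefficients. The work closest to ours is that of Kolev, Xu and Zhu \cite{KXZ}, who analyzed the classical methods with jumps in both coefficients. Call $\omega$ and $\rho$ \emph{similarly ordered} if no two subdomains have $\omega_i>\omega_j$ and $\rho_i<\rho_j$. The main theorems of \cite{KXZ} give the following upper bounds.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & V-cycle & BPX\\ \hline
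similarly ordered & $\kappa_{m_0}\lesssim L^2$ & $\kappa_{m_0}\lesssim L^3$\\
otherwise, $\cJ(\omega)>\cJ(\rho)$ & $\kappa_{m_0}\lesssim \cJ(\rho)L+L^2$ & $\kappa_{m_0}\lesssim \cJ(\rho)L+L^3$\\
otherwise, $\cJ(\omega)\le\cJ(\rho)$ & $\kappa\lesssim \cJ(\omega)L$ & $\kappa\lesssim \cJ(\omega)L$
\end{tabular}
\end{center}
These bounds degenerate when both jumps are large and the orderings differ, and the experiments in \cite{KXZ} show slower convergence in that case.

We replace these bounds by two-sided estimates valid for every choice of the coefficients. For each fixed $m\ge m_0$ we prove (Theorems~\ref{thm:bpx} and~\ref{thm:mg})
\begin{equation}\label{eq:main}
\kappa_m(\Bv A)\simeq\Theta+\Lambda,\qquad \kappa_m(\Ba A)\simeq K\,(\Theta+\Lambda).
\end{equation}
The three numbers are given explicitly in Definition~\ref{def:par}. The number $\Theta$ comes from faces across which the coefficients are oppositely ordered. The number $\Lambda$ comes from cross points ($d=2$) or edges ($d=3$), and $K-1$ counts the coarse levels on which reaction dominates somewhere. They satisfy
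\begin{equation}\label{eq:sizes}
\Theta\le\min\{\cJ(\omega),\cJ(\rho),h^{-1}\}^{1/2},\qquad
\Lambda\le\min\{\cJ(\omega),L^2\},\qquad K\le L+1,
\end{equation}
and $\Theta=1$ for similarly ordered coefficients. We also prove $\kappa(\Bv A)\lesssim\cJ(\omega)$ and $\kappa(\Ba A)\lesssim K\cJ(\omega)$.

All six entries of the table follow. In the second row, $\cJ(\rho)$ is replaced by at most its square root. In the last two rows, the V-cycle loses the factor $L$ that multiplies the jump. The first row turns out to be sharp in the worst case, and \eqref{eq:main} says exactly when its logarithms are absent. The lower bounds show that neither method is robust for general coefficients, whatever fixed number of eigenvalues is disregarded. There is a simple remedy, however. With cycle index $\nu>2^{d-1}$, standard multigrid has a uniformly bounded effective condition number for all $\omega$ and $\rho$ (Theorem~\ref{thm:nu}).

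The proofs build on several known devices. Gluing local projections by giving priority to the largest coefficient goes back to \cite{BX,DSW} and is used in \cite{KXZ}. Suppressing reaction-dominated coarse levels is familiar for constant coefficients \cite{Bo,Os94}. Functions with logarithmic profiles appear in the counterexamples of \cite{Os99}. Here the priority changes from level to level, and we show that the resulting gluing error describes the preconditioners from both sides. We then estimate this error sharply on faces, edges and vertices.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:interp} constructs the interpolation operator. The preconditioners are analyzed in Section~\ref{sec:ml}. Section~\ref{sec:ex} evaluates \eqref{eq:main} in special cases.

The relation $x\lesssim y$ means $x\le Cy$, and $x\simeq y$ means $x\lesssim y\lesssim x$. The constant may depend on the coarsest mesh, the subdomains, $\Gamma_D$, the shape regularity and the constants in the smoother assumptions. It never depends on $L$, $\omega$ or $\rho$. In lower bounds for $\kappa_m$ it may also depend on $m$.

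\section{Notation and Preliminaries}\label{sec:pre}

Let $\cT_0$ be a conforming simplicial mesh that resolves the connected open subdomains $\Omega_i$ and the set $\Gamma_D$, which has positive surface measure. Let $\cT_1,\dots,\cT_L$, $L\ge1$, be its shape-regular uniform refinements by edge midpoints. Put $h_k=2^{-k}$ and $h=h_L$. The space $V_k$ consists of the continuous piecewise linear functions on $\cT_k$ that vanish on $\Gamma_D$, and $V_h=V_L$.

An \emph{element} always means a closed simplex $T\in\cT_0$. \emph{Faces} and \emph{ridges} are the subsimplices of $\cT_0$ of codimension one and two. We write $V_k(T)$ for the finite element space of level $k$ on $T$ without boundary conditions. The norm $\|\cdot\|_G$ is that of $L^2(G)$, or the absolute value if $G$ is a point. Set $\|v\|_{0,\tau}^2=\sum_T\tau_T\|v\|_T^2$ and
\[
a(u,v)=\sum_Ta_T(u,v),\qquad a_T(u,v)=\int_T(\omega_T\nabla u\cdot\nabla v+\rho_Tuv)\,dx,\qquad
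\|v\|_*^2=a(v,v)+\|v\|_{0,\omega}^2 .
\]
We identify functions in $V_k$ with their nodal vectors, and $(\cdot,\cdot)$ is the Euclidean product. The stiffness matrix on $V_k$ is $A_k$, its diagonal is $D_k$, and $A=A_L$.

For a symmetric positive definite (SPD) preconditioner $B$, let $\lambda_1\le\lambda_2\le\dots\le\lambda_{\max}$ be the eigenvalues of $BA$. They are the min-max values of $a(v,v)/(B^{-1}v,v)$. As in \cite{XZ08}, the \emph{$m$-th effective condition number} is
\[
\kappa_m(BA)=\lambda_{\max}/\lambda_{m+1},\qquad \kappa=\kappa_0 .
\]
A subdomain is \emph{floating} if its boundary contains no face in $\Gamma_D$, and $m_0$ is the number of such subdomains. Let $\widetilde V_h\subset V_h$ consist of the functions with mean value zero on every floating subdomain. Its codimension is at most $m_0$. The Poincar\'e and Friedrichs inequalities on the subdomains give
\begin{equation}\label{eq:poincare}
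\|v\|_*^2\lesssim a(v,v),\qquad v\in\widetilde V_h .
\end{equation}

We use the inverse inequality and three more standard facts on a single element, none of which involves the coefficients. First, let $z\in V_k(T)$, and let $G\subset G'$ be subsimplices of $T$ of codimensions $c\ge c'\ge0$. Scaling gives
\begin{equation}\label{eq:nodal}
h_k^{c}\|z\|_G^2\simeq h_k^d\sum_{x\in G}z(x)^2\lesssim h_k^{c'}\|z\|_{G'}^2 ,
\end{equation}
where $x$ runs over the nodes of level $k$. Second, the $L^2(T)$-projections $Q_k^T$ onto $V_k(T)$ satisfy \cite{BY,Os94}
\begin{equation}\label{eq:classical}
\sum_{k=1}^Lh_k^{-2}\|(Q_k^T-Q_{k-1}^T)v\|_T^2\lesssim\|\nabla v\|_T^2,\qquad v\in V_L(T).
\end{equation}
Third, for $z_k\in V_k(T)$ and $l\le k$, we have the strengthened Cauchy--Schwarz inequality and its usual consequence \cite[Section~6]{Xu92}:
\begin{equation}\label{eq:scs}
\Big|\int_T\nabla z_l\cdot\nabla z_k\,dx\Big|\lesssim2^{(l-k)/2}\|\nabla z_l\|_T\,h_k^{-1}\|z_k\|_T,\qquad
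\Big\|\nabla\sum_kz_k\Big\|_T^2\lesssim\sum_kh_k^{-2}\|z_k\|_T^2 .
\end{equation}
By Young's inequality we mean that convolution with a summable sequence is bounded on $\ell^2$.

For each element define
\[
\omega_{T,k}=\max\{\omega_T,h_k^2\rho_T\},\qquad k_T=\#\{0\le k<L:\ h_k^2\rho_T>\omega_T\}.
\]
Thus $\omega_{T,k}$ is nonincreasing in $k$ and equals $h_k^2\rho_T$ for $k<k_T$. If $k_T<L$, it equals $\omega_T$ for $k\ge k_T$. For possibly discontinuous $z$, put
\[
\|z\|_{(k)}^2=h_k^{-2}\sum_T\omega_{T,k}\|z\|_T^2 .
\]
For $z\in V_k$ we have $a(z,z)\lesssim\|z\|_{(k)}^2\simeq(D_kz,z)$.

It is convenient to treat the Dirichlet boundary as one more material. A \emph{cell} is an element or a face contained in $\Gamma_D$. For a Dirichlet cell $S$ we set $\omega_S=\omega_{S,k}=\infty$ and $\rho_S=0$. Two cells are \emph{neighbors} if their intersection is a face. For a subsimplex $G$ of $\cT_0$, let $\cR(G)$ be the set of cells containing $G$. Since $\Omega$ is Lipschitz, $\cR(G)$ is connected under the neighbor relation. For a set $X$ of cells, $\omega(X)$, $\rho(X)$ and $\omega_k(X)$ denote the maxima of $\omega_S$, $\rho_S$ and $\omega_{S,k}$ over $S\in X$.

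\begin{definition}\label{def:par}
(1) Let $K=1+\max_Tk_T$.

(2) Let $\beta_T=\max\{\omega_T,\sqrt{\omega_T\rho_T},h\rho_T\}$ and
\[
\Theta=\max\Big\{1,\ \max_{T,T'}\frac{\sqrt{\omega_T\rho_{T'}}}{\max\{\beta_T,\beta_{T'}\}}\Big\},
\]
where $(T,T')$ runs over the ordered pairs of neighboring elements.

(3) Let $E$ be a ridge, and let $C\subsetneq\cR(E)$ be a nonempty set of elements. Let $\partial C$ be the set of cells of $\cR(E)\setminus C$ that have a neighbor in $C$. Denote by $n(C)$ the number of levels in the interval
\[
I(C)=\{0\le k<L:\ h_k^2\,\rho(C\cup\partial C)\le\omega(C)\le\omega_k(\cR(E)\setminus C)\}.
\]
Then
\[
\Lambda=\max\Big\{1,\ \max_{E,C}\ \min\Big\{n(C)^2,\frac{\omega(C)}{\omega(\partial C)}\Big\}\Big\}.
\]
\end{definition}

Informally, $\Lambda$ is large when a highly diffusive sector at a ridge is insulated from another sector of at least the same weight, and this persists over many levels.

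\begin{lemma}\label{lm:par}
The bounds \eqref{eq:sizes} hold, and $\Theta=1$ for similarly ordered coefficients. Moreover,
\begin{equation}\label{eq:beta}
\beta_T\le h_{k_T}^{-1}\,\omega_{T,k_T}\le2\beta_T .
\end{equation}
\end{lemma}
\begin{proof}
The square of $\max\{\beta_T,\beta_{T'}\}$ is at least each of $\omega_{T'}\rho_{T'}$, $\omega_T\rho_T$ and $h\omega_T\rho_{T'}$. Hence the square of a nonzero quotient in the definition of $\Theta$ is at most $\min\{\omega_T/\omega_{T'},\rho_{T'}/\rho_T,h^{-1}\}$. This gives the claims on $\Theta$. The bounds on $\Lambda$ and $K$ follow from $\partial C\ne\emptyset$, $n(C)\le L$ and $k_T\le L$.

With $j=k_T$, the middle term of \eqref{eq:beta} is $\max\{\omega_T/h_j,h_j\rho_T\}$, which is at least $\beta_T$. Its first entry is $\omega_T$ if $j=0$, and at most $2\sqrt{\omega_T\rho_T}$ if $j\ge1$. Its second entry is $h\rho_T$ if $j=L$, and at most $\sqrt{\omega_T\rho_T}$ if $j<L$.
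\end{proof}

\section{Interpolation operator}\label{sec:interp}

We first approximate $v\in V_h$ on each element separately, and then glue the pieces together. For an element $T$ and $k\le L$, set
\[
q_k^T=\begin{cases}Q_k^Tv,&k\ge k_T,\\0,&k<k_T,\end{cases}
\qquad\qquad \delta_k^T=h_k^{-1}\|q_k^T-q_{k-1}^T\|_T .
\]
In particular $q_L^T=v|_T$, and $q_k^T=0$ for $k<0$. On a Dirichlet cell $S$ put $q_k^S=0$. Let $q_k$ be the discontinuous function that equals $q_k^T$ on each $T$.

\begin{lemma}\label{lm:local}
For every element $T$ and every $v\in V_h$,
\begin{gather}
\sum_{k=1}^L\omega_{T,k}(\delta_k^T)^2+\max_ka_T(q_k^T,q_k^T)\lesssim a(v,v),\qquad
\sum_{k=0}^L\omega_{T,k}(\delta_k^T)^2\lesssim\|v\|_*^2,\label{eq:incr}\\
\omega_T\sum_{k=0}^{L-1}h_k^{-1}\|v-q_k^T\|_{\partial T}^2\lesssim a(v,v),\label{eq:trace1}\\
\beta_T\|v\|_{\partial T}^2\lesssim\|v\|_*^2 .\label{eq:trace2}
\end{gather}
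\end{lemma}
\begin{proof}
Write $j=k_T$. In the sums in \eqref{eq:incr}, the terms with $k<j$ vanish, and those with $k>j$ are controlled by \eqref{eq:classical}. If $j\ge1$, then $h_j^{-2}\omega_{T,j}\le4\rho_T$, so the term $k=j$ is at most $4\rho_T\|v\|_T^2$. If $j=0$, that term is at most $\omega_T\|v\|_T^2$. The bound on $a_T(q_k^T,q_k^T)$ now follows from \eqref{eq:scs}, together with $\|q_k^T\|_T\le\|v\|_T$ and $\|\nabla q_0^T\|_T\lesssim\|\nabla v\|_T$.

By \eqref{eq:nodal}, $\|q_l^T-q_{l-1}^T\|_{\partial T}\lesssim h_l^{1/2}\delta_l^T$. For $k\ge j$ this gives
\[
h_k^{-1/2}\|v-q_k^T\|_{\partial T}\lesssim\sum_{l>k}2^{(k-l)/2}\delta_l^T ,
\]
and Young's inequality bounds the part $k\ge j$ of \eqref{eq:trace1}. Since $\omega_{T,l}$ is constant for $j\le l\le L$, summing all the increments gives in the same way
\[
h_j^{-1}\omega_{T,j}\|v\|_{\partial T}^2\lesssim\sum_{l\ge j}\omega_{T,l}(\delta_l^T)^2 .
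\]
With \eqref{eq:beta}, this proves \eqref{eq:trace2}. If $j\ge1$, the right side is $\lesssim a(v,v)$. As $\sum_{0\le k<j}h_k^{-1}\le h_j^{-1}$, the part $k<j$ of \eqref{eq:trace1} follows too.
\end{proof}

The disagreement between the local approximations is measured as follows. For a subsimplex $G$ of codimension $c\ge1$ and $0\le k<L$, let
\begin{equation}\label{eq:Phi}
\Phi_{G,k}(v)=h_k^{c-2}\sum_{\{S,S'\}\subset\cR(G)}\min\{\omega_{S,k},\omega_{S',k}\}\,\|q_k^S-q_k^{S'}\|_G^2 ,
\end{equation}
where the sum is over pairs of distinct cells that are not both Dirichlet cells. Put
\[
\Phi_G=\sum_k\Phi_{G,k},\qquad \Phi_k=\sum_G\Phi_{G,k},\qquad \Phi_L=0,\qquad \Phi=\sum_G\Phi_G .
\]
In a nonzero term of \eqref{eq:Phi}, one of the two cells is an element $T$ with $k\ge k_T$, and therefore
\begin{equation}\label{eq:weight}
\min\{\omega_{S,k},\omega_{S',k}\}\le\omega_T .
\end{equation}

For each node $x$ of level $k$, choose a cell $S_{x,k}\ni x$ with the largest weight $\omega_{S,k}$. Define $\Pi_kv$ by
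\[
(\Pi_kv)(x)=q_k^{S_{x,k}}(x).
\]
Then $\Pi_kv\in V_k$ and $\Pi_Lv=v$. Unlike in \cite{KXZ}, the chosen cell may change with $k$.

\begin{lemma}\label{lm:interp}
For $v\in V_h$ and $0\le k\le L$,
\begin{equation}\label{eq:glue}
\|\Pi_kv-q_k\|_{(k)}^2\lesssim\Phi_k(v),\qquad a(\Pi_kv,\Pi_kv)\lesssim a(v,v)+\Phi_k(v).
\end{equation}
For $k\ge1$,
\begin{equation}\label{eq:diff}
\|(\Pi_k-\Pi_{k-1})v\|_{(k)}^2\lesssim\sum_T\omega_{T,k}(\delta_k^T)^2+\Phi_k(v)+\Phi_{k-1}(v).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:nodal},
\[
\|\Pi_kv-q_k\|_{(k)}^2\simeq h_k^{d-2}\sum_T\sum_{x\in T}\omega_{T,k}\,|q_k^{S_{x,k}}(x)-q_k^T(x)|^2 .
\]
If $S=S_{x,k}\ne T$, then $x$ lies in the subsimplex $G=S\cap T$, and $\omega_{T,k}=\min\{\omega_{T,k},\omega_{S,k}\}$. Applying \eqref{eq:nodal} on $G$ gives the first estimate. The second follows from the first, the inverse inequality and \eqref{eq:incr}. For \eqref{eq:diff}, insert $q_k-q_{k-1}$ and use $\|z\|_{(k)}\le2\|z\|_{(k-1)}$.
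\end{proof}

\begin{lemma}\label{lm:single}
For $v\in V_h$ we have $\Phi_k(v)\lesssim2^{d(L-k)}a(v,v)$. If $v$ vanishes at the vertices of $\cT_0$, then $\Phi_k(v)\lesssim2^{(d-1)(L-k)}a(v,v)$.
\end{lemma}
\begin{proof}
Insert $v$ in each difference in \eqref{eq:Phi}. Since $v=0$ on Dirichlet cells, it suffices to bound $\omega_{T,k}h_k^{c-2}\|v-q_k^T\|_G^2$ for elements $T\supset G$. If $k\ge k_T$, then \eqref{eq:nodal} and $c\le3$ give
\[
h_k^{c/2-1}\|v-q_k^T\|_G\lesssim\sum_{l=k+1}^L2^{(l-k)/2}\delta_l^T ,
\]
so the term is $\lesssim2^{L-k}a(v,v)$. If $k<k_T$, the term equals $\rho_Th_k^c\|v\|_G^2\lesssim2^{c(L-k)}\rho_T\|v\|_T^2$. For $c=d$ it vanishes if $v$ is zero at the vertex $G$.
\end{proof}

\section{Multilevel Preconditioners}\label{sec:ml}

Both preconditioners will be described by the norm
\[
\tn v^2=\min\Big\{a(v_0,v_0)+\sum_{k=1}^L\|v_k\|_{(k)}^2:\ v=\sum_{k=0}^Lv_k,\ v_k\in V_k\Big\}.
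\]
We compare it with the energy norm from above in Section~\ref{sec:stable} and from below in Section~\ref{sec:sharp}.

\subsection{Stable Decomposition}\label{sec:stable}

The first lemma shows that no decomposition can avoid the cost $\Phi(v)$.

\begin{lemma}\label{lm:equiv}
Let $v\in V_h$, $v_0=\Pi_0v$, and $v_k=(\Pi_k-\Pi_{k-1})v$ for $k\ge1$. Then
\[
\Phi(v)\lesssim\tn v^2\le a(v_0,v_0)+\sum_{k=1}^L\|v_k\|_{(k)}^2\lesssim a(v,v)+\Phi(v).
\]
\end{lemma}
\begin{proof}
The last inequality follows from Lemma~\ref{lm:interp} and \eqref{eq:incr}. For the first, take any decomposition $v=\sum_lw_l$ with $w_l\in V_l$, and put $z_k=\sum_{l\le k}w_l$. This function is continuous and vanishes on $\Gamma_D$. Inserting it in \eqref{eq:Phi} and using \eqref{eq:nodal}, we get
\[
\Phi(v)\lesssim\sum_T\sum_{k=0}^{L-1}y_{T,k}^2,\qquad y_{T,k}=(\omega_{T,k}/h_k)^{1/2}\|q_k^T-z_k\|_{\partial T}.
\]
For $k\ge k_T$ we have $q_k^T-z_k=Q_k^T\sum_{l>k}w_l$ on $T$. For $k<k_T$ we have $q_k^T=0$ and $\omega_{T,k}=h_k^2\rho_T$. Hence, by \eqref{eq:nodal},
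\[
y_{T,k}\lesssim
\begin{cases}
\sum_{l>k}2^{k-l}\,\omega_T^{1/2}h_l^{-1}\|w_l\|_T,&k\ge k_T,\\[1mm]
\sum_{l\le k}2^{(l-k)/2}\,\rho_T^{1/2}\|w_l\|_T,&k<k_T .
\end{cases}
\]
Young's inequality gives $\Phi(v)\lesssim a(w_0,w_0)+\sum_{l\ge1}\|w_l\|_{(l)}^2$.
\end{proof}

We now estimate $\Phi$. In the rest of this subsection, sums over $k$ are restricted to $0\le k<L$.

\begin{lemma}[Faces]\label{lm:face}
Let $S,S'$ be neighboring cells with common face $F$. For all $v\in V_h$,
\begin{equation}\label{eq:face1}
\min\{\omega_S,\omega_{S'}\}\sum_kh_k^{-1}\|q_k^S-q_k^{S'}\|_F^2\lesssim a(v,v).
\end{equation}
Moreover, there is a set $\cB_F$ of at most $1+2\log_2\Theta$ levels such that
\begin{equation}\label{eq:face2}
\Phi_F(v)\lesssim\Theta\|v\|_*^2,\qquad\sum_{k\notin\cB_F}\Phi_{F,k}(v)\lesssim\|v\|_*^2 .
\end{equation}
\end{lemma}
\begin{proof}
To get \eqref{eq:face1}, insert $v$ and apply \eqref{eq:trace1}. If one cell is a Dirichlet cell, \eqref{eq:face2} follows from \eqref{eq:face1} and \eqref{eq:weight}.

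Otherwise assume $k_S\le k_{S'}$. The levels $k<k_S$ contribute nothing, and the levels $k\ge k_{S'}$ are covered by \eqref{eq:face1}. For $k_S\le k<k_{S'}$, put $h_*=(\omega_S/\rho_{S'})^{1/2}$ and $\eta_k=\min\{h_*/h_k,h_k/h_*\}$. Then
\begin{align*}
\Phi_{F,k}(v)=\min\{\omega_S/h_k,\,h_k\rho_{S'}\}\,\|q_k^S\|_F^2
&\le2\omega_Sh_k^{-1}\|v-q_k^S\|_F^2+2\eta_k\sqrt{\omega_S\rho_{S'}}\,\|v\|_F^2 .
\end{align*}
The first terms on the right are summed by \eqref{eq:trace1}. By the definition of $\Theta$ and \eqref{eq:trace2} on both elements, the second term is $\lesssim\Theta\eta_k\|v\|_*^2$. Take $\cB_F=\{k:\eta_k>1/\Theta\}$. Since $\sum_k\eta_k\le4$ and $\sum_{k\notin\cB_F}\eta_k\le4/\Theta$, both estimates follow.
\end{proof}

\begin{lemma}[Ridges]\label{lm:ridge}
For every ridge $E$ and all $v\in V_h$, we have $\Phi_E(v)\lesssim(\Theta+\Lambda)\|v\|_*^2$.
\end{lemma}
\begin{proof}
Write $\cR=\cR(E)$, $u_k^S=q_k^S|_E$, $|\cdot|=\|\cdot\|_E$ and $Z=(\Theta+\Lambda)\|v\|_*^2$.

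\emph{Step 1: a few levels may be omitted.} Let $T\in\cR$ be an element. By \eqref{eq:nodal} and \eqref{eq:incr},
\begin{equation}\label{eq:r1}
\omega_T\sum_k|u_k^T-u_{k-1}^T|^2\lesssim\|v\|_*^2 .
\end{equation}
Let $n\le L$, and let $\cB$ be a set of $b\lesssim\sqrt{\Theta+\Lambda}$ levels. The increasing bijection $\pi$ from $\{k\in\mathbb Z:k<n\}$ onto $\{k\in\mathbb Z:k<n\}\setminus\cB$ satisfies $k-b\le\pi(k)\le k$. Hence
\[
|u_k^T|^2\le2|u_{\pi(k)}^T|^2+2b\sum_{k-b<l\le k}|u_l^T-u_{l-1}^T|^2 .
\]
Summing over $k$, and recalling that $u_l^T=0$ for $l<0$, we obtain
\begin{equation}\label{eq:r2}
\sum_{k<n}|u_k^T|^2\lesssim\sum_{k<n,\ k\notin\cB}|u_k^T|^2+Z/\omega_T .
\end{equation}

\emph{Step 2: clusters.} Order $\cR$ by decreasing $\omega_S$, breaking ties arbitrarily, and let $S_1$ be the first cell. For an element $T\in\cR$, let $C_T$ be the connected component of $T$ in $\{S\in\cR:\omega_S\ge\omega_T/\Lambda\}$. Applying \eqref{eq:nodal} and \eqref{eq:face1} along a chain of neighbors gives
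\begin{equation}\label{eq:r3}
\omega_T\sum_k|u_k^T-u_k^S|^2\lesssim Z,\qquad S\in C_T .
\end{equation}
Call $T$ a \emph{leader} if it is the first cell of $C_T$. In that case $C_T$ consists of elements, and $\omega(C_T)=\omega_T$. If moreover $C_T\ne\cR$, then $\omega(\partial C_T)<\omega_T/\Lambda$, and the definition of $\Lambda$ forces
\begin{equation}\label{eq:short}
n(C_T)\le\sqrt\Lambda .
\end{equation}
If $C_T=\cR$, we put $\partial C_T=\emptyset$.

\emph{Step 3: leaders on coarse levels.} For a leader $T$, let $n_T$ be the number of levels $0\le k<L$ with $h_k^2\rho(C_T\cup\partial C_T)>\omega_T$. We claim that
\begin{equation}\label{eq:r4}
\omega_T\sum_{k<n_T}|u_k^T|^2\lesssim Z .
\end{equation}
Let $S\in C_T\cup\partial C_T$ have the largest $\rho_S$. Since $\omega_S\le\omega_T$, we have $k_S\ge n_T$, so $u_k^S=0$ for $k<n_T$. If $S\in C_T$, the claim follows from \eqref{eq:r3}. Otherwise $S$ shares a face $F$ with some $S'\in C_T$, and $\min\{\omega_{S,k},\omega_{S',k}\}\ge\omega_T/\Lambda$ for $k<n_T$. By \eqref{eq:nodal} and \eqref{eq:face2},
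\[
\omega_T\sum_{k<n_T,\ k\notin\cB_F}|u_k^{S'}|^2\lesssim\Lambda\sum_{k\notin\cB_F}\Phi_{F,k}(v)\lesssim Z .
\]
By \eqref{eq:r3} we may replace $S'$ by $T$, and \eqref{eq:r2} restores the levels in $\cB_F$.

\emph{Step 4: the first cell.} Put $\tau_k=\min\{\omega_{S_1},h_k^2\rho(\cR)\}$. We claim that
\begin{equation}\label{eq:r5}
\sum_k\tau_k|u_k^{S_1}|^2\lesssim Z .
\end{equation}
This is trivial if $S_1$ is a Dirichlet cell. Otherwise $T=S_1$ is a leader. Let $n\ge n_T$ be the number of levels $0\le k<L$ with $h_k^2\rho(\cR)>\omega_T$. If $n_T\le k<n$, then $\rho(\cR)$ is attained outside $C_T$, so $k\in I(C_T)$. Thus \eqref{eq:r4}, \eqref{eq:short} and \eqref{eq:r2} give $\omega_T\sum_{k<n}|u_k^T|^2\lesssim Z$. For $k\ge n$ we have $\tau_k\le4^{n-k}\omega_T$, and \eqref{eq:r1} yields
\[
\omega_T|u_k^T|^2\lesssim\omega_T|u_{n-1}^T|^2+(k-n+1)\|v\|_*^2\lesssim(k-n+1)Z .
\]
Summation proves \eqref{eq:r5}.

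\emph{Step 5: the other cells.} We show, by induction along the order, that every element $T\in\cR$ satisfies
\begin{equation}\label{eq:r6}
\omega_T\sum_k|u_k^T-u_k^{S_1}|^2\lesssim Z .
\end{equation}
If $T$ is not a leader, apply \eqref{eq:r3} with an earlier cell $S\in C_T$. If $S$ is an element, use the induction hypothesis and $\omega_T\le\omega_S$. If $S$ is a Dirichlet cell, so is $S_1$, and $u_k^S=u_k^{S_1}=0$.

Now let $T\ne S_1$ be a leader. Then $S_1\notin C_T$, so $I(C_T)=\{n_T,\dots,L-1\}$, and $L-n_T\le\sqrt\Lambda$ by \eqref{eq:short}. For $k<n_T$ we have $\omega_T\le\tau_k$. Hence \eqref{eq:r4} and \eqref{eq:r5} give
\[
\omega_T\sum_{k<n_T}\big(|u_k^T|^2+|u_k^{S_1}|^2\big)\lesssim Z .
\]
Applying \eqref{eq:r2} to $T$, and to $S_1$ if it is an element, extends this bound to all $k<L$. This proves \eqref{eq:r6}.

\emph{Step 6: conclusion.} Consider a nonzero term $\mu|u_k^S-u_k^{S'}|^2$ of $\Phi_{E,k}$, where $\mu=\min\{\omega_{S,k},\omega_{S',k}\}$. It is at most $2\mu|u_k^S-u_k^{S_1}|^2+2\mu|u_k^{S'}-u_k^{S_1}|^2$, and by symmetry we treat only the first summand. It vanishes if $S$ is a Dirichlet cell. If $S$ is an element and $k\ge k_S$, then $\mu\le\omega_S$, and \eqref{eq:r6} applies. If $k<k_S$, then $u_k^S=0$ and $\mu\le h_k^2\rho_S$. Also $\mu\le\omega_{S_1}$ by \eqref{eq:weight}. So $\mu\le\tau_k$, and \eqref{eq:r5} applies.
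\end{proof}

\begin{corollary}\label{cor:upper}
We have
\begin{alignat*}{2}
a(v,v)+\tn v^2&\lesssim(\Theta+\Lambda)\,a(v,v),&\qquad&v\in\widetilde V_h,\\
a(v,v)+\tn v^2&\lesssim\min\{\cJ(\omega),h^{-d}\}\,a(v,v),&&v\in V_h .
\end{alignat*}
\end{corollary}
\begin{proof}
By Lemma~\ref{lm:equiv}, it suffices to bound $\Phi(v)$. Let $d=3$, and let $x$ be a vertex of an element $T$. By \eqref{eq:nodal}, $h_k^{1/2}|q_k^T(x)|\lesssim\sum_{l\le k}2^{(l-k)/2}\delta_l^T$. Since $\omega_{T,k}=\omega_T$ whenever $q_k^T\ne0$ and $k<L$, Young's inequality and \eqref{eq:incr} give
\[
\Phi_{\{x\}}(v)\lesssim\sum_{T\ni x}\omega_T\sum_kh_k|q_k^T(x)|^2\lesssim\|v\|_*^2 .
\]
Together with Lemmas~\ref{lm:face} and~\ref{lm:ridge} and \eqref{eq:poincare}, this proves the first estimate.

The bound with $h^{-d}$ follows by summing Lemma~\ref{lm:single} over $k$. For the bound with $\cJ(\omega)$, note that by \eqref{eq:weight} each nonzero term of \eqref{eq:Phi} has weight at most $\max_T\omega_T$. Join its two cells by a chain of neighbors in $\cR(G)$, and apply \eqref{eq:nodal} and \eqref{eq:face1} to each link.
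\end{proof}

\subsection{Sharpness of the Decomposition}\label{sec:sharp}

Put
\[
\varepsilon_m=\min\Big\{1,\ \frac{(m+1)^{1/(d-1)}}{\Theta},\ \frac{(m+1)^2}{\Lambda}\Big\}.
\]

\begin{lemma}\label{lm:lower}
For each $m\ge0$ there is $L_m$, independent of the coefficients, with the following property. If $L\ge L_m$, then $V_h$ has a subspace of dimension $m+1$ on which
\[
a(v,v)\lesssim\varepsilon_m\tn v^2 .
\]
The implied constant does not depend on $m$.
\end{lemma}
\begin{proof}
We give one construction for each entry of the minimum.

\emph{(a) Oscillatory functions.} Fix an element $T$, and consider the functions $v\in V_h$ that are supported in $T$ and $L^2(T)$-orthogonal to $V_{L-1}(T)$. The dimension of this space is at least $\binom{2^L-1}{d}-\binom{2^{L-1}+d}{d}$, which tends to infinity. For any decomposition $v=\sum_kv_k$ we have $\|v\|_T^2=\int_Tv\,v_L\,dx$, so $\|v\|_T\le\|v_L\|_T$. Hence $a(v,v)\lesssim\|v\|_{(L)}^2\le\tn v^2$.

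\emph{(b) Functions attached to a face.} By (a) we may assume $\Theta>1$. Let $(T,T')$ attain $\Theta$, and let $F=T\cap T'$. Note that $\rho_{T'}>\omega_T$. Choose $j$ with $2^j\simeq(m+1)^{1/(d-1)}$ such that $F$ has at least $m+1$ interior nodes of level $j$, and let $L\ge j$.

Let $g$ be a finite element function of level $j$ on $F$ that vanishes on the boundary of $F$. For $S\in\{T,T'\}$ put $l=\max\{j,k_S\}$. Let $v|_S\in V_l(S)$ equal $g$ at the nodes on $F$ and zero at the other nodes. This function vanishes on the other faces of $S$, so extension by zero gives $v\in V_h$. The map $g\mapsto v$ is linear and injective. By the inverse inequality, \eqref{eq:nodal} and \eqref{eq:beta},
\[
a_S(v,v)\lesssim h_l^{-1}\omega_{S,l}\|g\|_F^2\lesssim2^j\beta_S\|g\|_F^2 .
\]
Put $\gamma_k=\max\{\omega_T/h_k,h_k\rho_{T'}\}$. Then $\gamma_0=\rho_{T'}$ and $\sum_k\gamma_k^{-1}\le4(\omega_T\rho_{T'})^{-1/2}$. For any decomposition $v=\sum_kv_k$, the Cauchy--Schwarz inequality and \eqref{eq:nodal} on $T$ and $T'$ give
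\[
\sqrt{\omega_T\rho_{T'}}\,\|g\|_F^2\le4\sum_{k=0}^L\gamma_k\|v_k\|_F^2\lesssim a(v_0,v_0)+\sum_{k=1}^L\|v_k\|_{(k)}^2 .
\]
Thus $a(v,v)\lesssim2^j\Theta^{-1}\tn v^2$.

\emph{(c) Functions attached to a ridge.} By (a) we may assume $\Lambda\ge C_0(m+1)^2$, where $C_0\ge4$ is a large constant chosen below. Let $(E,C)$ attain $\Lambda$, and write $I(C)=\{j,\dots,j+n-1\}$. Then $n^2\ge\Lambda$ and $\omega(\partial C)\le\omega(C)/\Lambda$. In particular, $\partial C$ contains no Dirichlet cell.

Let $g=1$ if $d=2$. If $d=3$, let $g$ be the level-one hat function on $E$ at its midpoint. For $l\ge1$, let $\chi_l$ be the continuous piecewise linear function of level $l$ that equals $g$ at the nodes on $E$ and zero at all other nodes. Then $\chi_l|_E=g$. Let $\psi_l$ be the function of level $l+1$ that equals $\chi_l-\chi_{l+1}$ at the nodes of the elements of $C$, and zero at all other nodes. By \eqref{eq:nodal}, $\|\chi_l\|_\Omega+\|\psi_l\|_\Omega\lesssim h_l$. The difference $\chi_l-\chi_{l+1}$ vanishes on $E$ and on every face that does not contain $E$. Hence $\psi_l$ vanishes on all cells outside $C\cup\partial C$, and $\psi_l\in V_{l+1}$.

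Let $t=(t_j,\dots,t_{j+n})$ lie in the span of the vectors $\big(\sin(\pi p(l-j)/n)\big)_l$, $1\le p\le m+1$, and put $\dot t_l=t_l-t_{l-1}$ for $j<l\le j+n$. Then $t_j=t_{j+n}=0$, and in Euclidean norms
\begin{equation}\label{eq:sine}
|\dot t|^2\le\pi^2(m+1)^2n^{-2}|t|^2\le\pi^2(m+1)^2\Lambda^{-1}|t|^2 .
\end{equation}
Define $v=\sum_{j<l<j+n}t_l\psi_l\in V_h$. On the elements of $C$, summation by parts gives $v=\sum_l\dot t_l\chi_l$. By \eqref{eq:scs}, we get $\|\nabla v\|_T\lesssim|\dot t|$ for $T\in C$, and $\|\nabla v\|_T\lesssim|t|$ for $T\in\partial C$. Furthermore,
\[
\|v\|_\Omega\lesssim\sum_lh_l|t_l|\le2\sum_{l>j}h_l|\dot t_l|\lesssim h_j|\dot t| .
\]
Since $h_j^2\rho(C\cup\partial C)\le\omega(C)$, we conclude that
\begin{equation}\label{eq:energy}
a(v,v)\lesssim\omega(C)|\dot t|^2+\omega(\partial C)|t|^2\lesssim(m+1)^2\Lambda^{-1}\omega(C)|t|^2 .
\end{equation}

Choose $T\in C$ with $\omega_T=\omega(C)$. Then $k_T\le j$. Choose $S\in\cR(E)\setminus C$ with $\omega_{S,j+n-1}\ge\omega(C)$. On level $j+n-1$, every cell of $\partial C$ has weight at most $\max\{\Lambda^{-1},4^{1-n}\}\,\omega(C)<\omega(C)$. So $S\notin\partial C$, and $q_k^S=0$ for all $k$. The pair $\{T,S\}$ alone therefore gives
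\[
\Phi_E(v)\ge\omega(C)\sum_{k\in I(C)}\|Q_k^Tv\|_E^2 .
\]
On $T$ we have $Q_k^Tv=\sum_{l\le k}\dot t_l\chi_l+Q_k^T\sum_{l>k}\dot t_l\chi_l$. The first part has trace $t_kg$ on $E$. By \eqref{eq:nodal}, the trace of the second has norm $\lesssim\sum_{l>k}2^{k-l}|\dot t_l|$. Young's inequality yields
\[
\omega(C)|t|^2\lesssim\Phi_E(v)+\omega(C)|\dot t|^2 .
\]
By \eqref{eq:sine}, the last term is absorbed if $C_0$ is large enough. Lemma~\ref{lm:equiv} then gives $\omega(C)|t|^2\lesssim\tn v^2$. Thus $t\mapsto v$ is injective, and \eqref{eq:energy} completes the proof.
\end{proof}

\subsection{BPX Preconditioning}

Let $\iota_k$ be the matrix of the inclusion $V_k\subset V_h$. The BPX preconditioner is
\[
\Ba=\sum_{k=0}^L\iota_kR_k\iota_k^t ,
\]
where $R_0=A_0^{-1}$, and $R_k$ is SPD and spectrally equivalent to $D_k^{-1}$ for $k\ge1$. Jacobi and symmetric Gauss--Seidel smoothers are admissible. The additive Schwarz identity \cite{Xu92,XZ02} states that if $B=\sum_kH_kR_kH_k^t$ is invertible and the $R_k$ are SPD, then
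\begin{equation}\label{eq:additive}
(B^{-1}v,v)=\min\Big\{\sum_k(R_k^{-1}v_k,v_k):\ \sum_kH_kv_k=v\Big\}.
\end{equation}
Consequently $(\Ba^{-1}v,v)\simeq\tn v^2$. The next lemma refines the bound $\lambda_{\max}\lesssim L$ of \cite{KXZ}. Its lower bound uses the equal splitting noted there.

\begin{lemma}\label{lm:max}
We have $\lambda_{\max}(\Ba A)\simeq K$.
\end{lemma}
\begin{proof}
Let $v=\sum_kv_k$. By \eqref{eq:scs}, the diffusion energy of $v-v_0$ is $\lesssim\sum_{k\ge1}\|v_k\|_{(k)}^2$. For the reaction term,
\[
\rho_T\|v-v_0\|_T^2\le\Big(\sum_{k\ge1}\frac{h_k^2\rho_T}{\omega_{T,k}}\Big)\sum_{k\ge1}h_k^{-2}\omega_{T,k}\|v_k\|_T^2 .
\]
The first factor is at most $k_T+1$, because $h_k^2\rho_T/\omega_{T,k}\le\min\{1,4^{k_T-k}\}$. Hence $a(v,v)\lesssim K\tn v^2$.

A nodal basis function $\phi$ of $V_h$ satisfies $\tn\phi^2\lesssim a(\phi,\phi)$, so $\lambda_{\max}\gtrsim1$. If $k_T\ge3$, let $\phi$ be the level-two basis function of a node interior to $T$. Split it into equal parts on the levels $2,\dots,k_T-1$. This gives $\tn\phi^2\le\rho_T\|\phi\|_T^2/(k_T-2)$, and so $\lambda_{\max}\gtrsim k_T$.
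\end{proof}

\begin{theorem}\label{thm:bpx}
Let $\omega>0$ and $\rho\ge0$ be arbitrary piecewise-constant coefficients.
\begin{enumerate}
\item For $m_0\le m<\dim V_h$,
\[
c_mK(\Theta+\Lambda)\le\kappa_m(\Ba A)\lesssim K(\Theta+\Lambda),
\]
where $c_m>0$ is independent of $h$, $\omega$ and $\rho$.
\item The condition number satisfies $\kappa(\Ba A)\lesssim K\min\{\cJ(\omega),h^{-d}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:upper}, Lemma~\ref{lm:max} and the min-max principle. For $L\ge L_m$, Lemma~\ref{lm:lower} gives $\lambda_{m+1}\lesssim\varepsilon_m\le2(m+1)^2/(\Theta+\Lambda)$. With Lemma~\ref{lm:max}, this is the lower bound. For $L<L_m$, the product $K(\Theta+\Lambda)$ is bounded in terms of $L_m$ by \eqref{eq:sizes}, while $\kappa_m\ge1$.
\end{proof}

\subsection{Multigrid V-cycle}

For $k\ge1$, let the smoother be $M_k^{-1}$, and put $N_k=M_k+M_k^t-A_k$. We assume that
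\begin{equation}\label{eq:smoother}
(N_kz,z)\simeq(D_kz,z),\qquad\|D_k^{-1/2}M_kD_k^{-1/2}\|\lesssim1 .
\end{equation}
This holds for one point Gauss--Seidel sweep in any order. Indeed, in that case $N_k=D_k$, and the scaled matrix has boundedly many nonzero entries in each row and column, all of modulus at most one. Symmetric Gauss--Seidel and suitably damped Jacobi smoothers are also admissible. Let $P_k$ be the matrix of the inclusion $V_{k-1}\subset V_k$.

\begin{alg}[Multigrid with cycle index $\nu\ge1$]\label{alg:mg}
Set $B_0=A_0^{-1}$. For $k\ge1$, compute $B_kg$ as follows.
\begin{enumerate}
\item Presmoothing: $w_1=M_k^{-1}g$.
\item Correction: starting from $y=0$, repeat $y\leftarrow y+B_{k-1}\big(P_k^t(g-A_kw_1)-A_{k-1}y\big)$ a total of $\nu$ times, and set $w_2=w_1+P_ky$.
\item Postsmoothing: $B_kg=w_2+M_k^{-t}(g-A_kw_2)$.
\end{enumerate}
\end{alg}

We write $B^{(\nu)}=B_L$ and $\Bv=B^{(1)}$. For a decomposition $v=\sum_kv_k$, put $s_k=v_0+\dots+v_k$. For $k\ge1$, put $r_k=A_ks_k-M_kv_k$ and $|r|_k^2=(N_k^{-1}r,r)$. Since $r_k=(A_k-M_k)v_k+A_kP_ks_{k-1}$, assumption \eqref{eq:smoother} gives
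\begin{equation}\label{eq:res}
|r_k|_k\lesssim\|v_k\|_{(k)}+\sigma_k,\qquad\sigma_k=\sup_{0\ne\phi\in V_k}\frac{a(s_{k-1},\phi)}{\|\phi\|_{(k)}} .
\end{equation}
For $\nu=1$, the next lemma is a consequence of the Xu--Zikatanov identity \cite{XZ02}; see also \cite{Va}. We give a proof that includes the cycle index.

\begin{lemma}\label{lm:xz}
The matrix $B^{(\nu)}$ is SPD, and every decomposition of $v\in V_h$ satisfies
\begin{equation}\label{eq:xz}
0\le\big((B^{(\nu)})^{-1}v,v\big)-a(v,v)\le\sum_{k=1}^L\nu^{k-L}|r_k|_k^2 .
\end{equation}
Moreover, $\tn v^2\lesssim(\Bv^{-1}v,v)$.
\end{lemma}
\begin{proof}
Define $\widetilde B_k$ by $I-\widetilde B_kA_k=(I-B_kA_k)^\nu$. Put $X_k(s)=(B_k^{-1}s,s)-a(s,s)$, and define $\widetilde X_k$ in the same way from $\widetilde B_k$. Then $X_0=0$.

Suppose that $B_{k-1}$ is SPD and $X_{k-1}\ge0$. The eigenvalues $e$ of $I-B_{k-1}A_{k-1}$ then lie in $[0,1)$, and
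\[
0\le\frac{e^\nu}{1-e^\nu}\le\frac1\nu\,\frac e{1-e}.
\]
Hence $\widetilde B_{k-1}$ is SPD and $0\le\widetilde X_{k-1}\le X_{k-1}/\nu$. Algorithm~\ref{alg:mg} gives
\[
B_k=M_k^{-t}N_kM_k^{-1}+H\widetilde B_{k-1}H^t,\qquad H=(I-M_k^{-t}A_k)P_k ,
\]
so $B_k$ is SPD. For $s_k\in V_k$, $s_{k-1}\in V_{k-1}$ and $v_k=s_k-s_{k-1}$, direct computation shows that $M_k^t(s_k-Hs_{k-1})=N_kv_k+r_k$ and
\begin{equation}\label{eq:square}
|N_kv_k+r_k|_k^2=a(s_k,s_k)-a(s_{k-1},s_{k-1})+|r_k|_k^2 .
\end{equation}
Therefore \eqref{eq:additive} yields
\[
X_k(s_k)=\min_{s_{k-1}\in V_{k-1}}\big\{\widetilde X_{k-1}(s_{k-1})+|r_k|_k^2\big\}\ge0 ,
\]
and \eqref{eq:xz} follows by induction.

If $\nu=1$, the successive minimizers give a decomposition with $\sum_k|r_k|_k^2=X_L(v)$. Summing \eqref{eq:square} shows that $(\Bv^{-1}v,v)=a(v_0,v_0)+\sum_k|N_kv_k+r_k|_k^2$. By the triangle inequality, $a(v_0,v_0)+\sum_{k\ge1}(N_kv_k,v_k)\le4(\Bv^{-1}v,v)$. The last claim now follows from \eqref{eq:smoother}.
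\end{proof}

\begin{lemma}\label{lm:vcycle}
For all $v\in V_h$,
\[
(\Bv^{-1}v,v)\simeq a(v,v)+\Phi(v)\simeq a(v,v)+\tn v^2 .
\]
\end{lemma}
\begin{proof}
Take $s_k=\Pi_kv$. By Lemmas~\ref{lm:equiv} and~\ref{lm:xz} and \eqref{eq:res}, it remains to prove that $\sum_k\sigma_k^2\lesssim a(v,v)+\Phi(v)$. Let $\phi\in V_k$, and split
\[
a(s_{k-1},\phi)=\sum_{l<k}\int_\Omega\omega\nabla v_l\cdot\nabla\phi\,dx+\int_\Omega\rho\,(s_{k-1}-q_{k-1})\phi\,dx+\int_\Omega\rho\,q_{k-1}\phi\,dx .
\]
For the first part use \eqref{eq:scs}. For the second use \eqref{eq:glue} and the inequality $\|z\|_{0,\rho}\le\|z\|_{(l)}$, which holds on every level $l$. In the third, only elements with $k_T<k$ occur. On these, $\rho_T\le4^{k_T-k}h_k^{-2}\omega_T$ and $\|q_{k-1}^T\|_T\le\|v\|_T$. Altogether,
\[
\sigma_k\lesssim\sum_{l<k}2^{(l-k)/2}a(v_l,v_l)^{1/2}+\Phi_{k-1}(v)^{1/2}+\Big(\sum_{T:\,k_T<k}4^{k_T-k}\rho_T\|v\|_T^2\Big)^{1/2}.
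\]
By Young's inequality, $\sum_k\sigma_k^2\lesssim\sum_la(v_l,v_l)+\Phi(v)+\|v\|_{0,\rho}^2$. The inverse inequality and Lemma~\ref{lm:equiv} finish the proof.
\end{proof}

\begin{theorem}\label{thm:mg}
Let $\omega>0$ and $\rho\ge0$ be arbitrary piecewise-constant coefficients.
\begin{enumerate}
\item For $m_0\le m<\dim V_h$,
\[
c_m(\Theta+\Lambda)\le\kappa_m(\Bv A)\lesssim\Theta+\Lambda ,
\]
where $c_m>0$ is independent of $h$, $\omega$ and $\rho$. In particular,
\[
\kappa_{m_0}(\Bv A)\lesssim\min\{\cJ(\omega),\cJ(\rho),h^{-1}\}^{1/2}+\min\{\cJ(\omega),|\log h|^2\}.
\]
\item The condition number satisfies $\kappa(\Bv A)\lesssim\min\{\cJ(\omega),h^{-d}\}$.
\item For every index $i$, $\lambda_i(\Bv A)\simeq\min\{1,\lambda_i(\Ba A)\}$, with constants independent of $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:vcycle}, $\Bv^{-1}$ is spectrally equivalent to $A+\Ba^{-1}$. The min-max principle gives (3). With Lemma~\ref{lm:max}, it follows that $\lambda_{\max}(\Bv A)\simeq1$. Parts (1) and (2) now follow from Lemma~\ref{lm:vcycle}, Corollary~\ref{cor:upper} and Lemma~\ref{lm:lower}, exactly as in Theorem~\ref{thm:bpx}.
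\end{proof}

\subsection{Cycles of Higher Index}

Uniform convergence of repeated coarse corrections is usually deduced from a sufficiently small two-grid convergence factor; see \cite{No}. The following result needs no such assumption, and one smoothing step is enough.

\begin{theorem}\label{thm:nu}
Let $\nu>2^{d-1}$ and $m_1=\dim V_0$. For arbitrary piecewise-constant $\omega>0$ and $\rho\ge0$,
\[
\kappa_{m_1}(B^{(\nu)}A)\lesssim1 .
\]
With Gauss--Seidel smoothing, one application of $B^{(\nu)}$ costs $O(\dim V_h)$ operations if $d=2$ and $\nu=3$, or if $d=3$ and $\nu\in\{5,6,7\}$.
\end{theorem}
\begin{proof}
The functions $v\in V_h$ that vanish at the vertices of $\cT_0$ form a subspace of codimension $m_1$. For such $v$, take $s_k=\Pi_kv$. The Cauchy--Schwarz and inverse inequalities give $\sigma_k^2\lesssim a(s_{k-1},s_{k-1})$. By \eqref{eq:res} and Lemmas~\ref{lm:local}--\ref{lm:single},
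\[
|r_k|_k^2\lesssim a(v,v)+\Phi_k(v)+\Phi_{k-1}(v)\lesssim2^{(d-1)(L-k)}a(v,v).
\]
The sum in \eqref{eq:xz} is thus dominated by a geometric series with ratio $2^{d-1}/\nu\le4/5$. Hence $\lambda_{m_1+1}\gtrsim1$. The left inequality in \eqref{eq:xz} gives $\lambda_{\max}\le1$. Finally, the work is of order $\sum_k\nu^{L-k}2^{dk}$, which is $O(2^{dL})$ for $\nu<2^d$.
\end{proof}

\section{Examples}\label{sec:ex}

We evaluate the formulas in the three situations studied numerically in \cite{KXZ}. Throughout, $m\ge m_0$ is fixed.

\subsection{The case of constant $\omega$}

Here $\Theta=\Lambda=1$. For every $\rho\ge0$, Theorems~\ref{thm:bpx} and~\ref{thm:mg} give
\[
\kappa(\Bv A)\simeq1,\qquad\kappa(\Ba A)\simeq K .
\]
The spectrum of $\Bv A$ lies in a fixed interval $[c,1]$ with $c>0$. So the V-cycle converges uniformly even without conjugate gradient acceleration. This was observed in the experiments of \cite{KXZ}, where the proved bound is $\kappa\lesssim|\log h|$.

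\subsection{The case of constant $\rho$}

Here $\Theta=1$. If $\rho=0$, then $K=1$. The set $I(C)$ contains all $L$ levels when $\omega(C)\le\omega(\cR(E)\setminus C)$, and is empty otherwise. Let $\mathcal Q$ be the maximum of $1$ and of the ratios $\omega(C)/\omega(\partial C)$ over the sets of the first kind. It measures the failure of quasi-monotonicity at ridges. Then
\[
\kappa_m(\Bv A)\simeq\kappa_m(\Ba A)\simeq\min\{\mathcal Q,|\log h|^2\}.
\]
So the bound of \cite{XZ08} is attained at checkerboard ridges of large contrast. In three dimensions, a failure of quasi-monotonicity at vertices alone produces no logarithm.

Now let $\rho=1$, and let $\omega$ alternate between the values $1$ and $h^2$ on four sectors around an interior ridge. Taking for $C$ one sector with $\omega=1$ gives $\Lambda=L^2$. Also $K=L+1$. Hence
\[
\kappa_m(\Bv A)\simeq|\log h|^2,\qquad\kappa_m(\Ba A)\simeq|\log h|^3 .
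\]
Both bounds of \cite{KXZ} for similarly ordered coefficients are therefore attained.

\subsection{The case of discontinuous $\omega$ and $\rho$}

Divide the subdomains into two nonempty groups. Given $J_1,J_2\ge1$, assign to them the values
\[
(\omega_1,\rho_1)=\big(J_1^{-1},\,h^{-1}\big),\qquad(\omega_2,\rho_2)=\big(1,\,(hJ_2)^{-1}\big).
\]
Then $\cJ(\omega)=J_1$, $\cJ(\rho)=J_2$, $\sqrt{\omega_2\rho_1}=h^{-1/2}$ and $\beta_i=\max\{1,(hJ_i)^{-1/2}\}$. Thus
\[
\Theta=\min\{\cJ(\omega),\cJ(\rho),h^{-1}\}^{1/2},
\]
and the first bound in \eqref{eq:sizes} is attained for all values of the three parameters. The choice $J_1=J_2=h^{-1}$ also gives $K=L+1$. Since $L^2\lesssim h^{-1/2}$, every partition with at least two subdomains satisfies
\[
\sup_{\omega,\rho}\kappa_m(\Bv A)\simeq h^{-1/2},\qquad\sup_{\omega,\rho}\kappa_m(\Ba A)\simeq h^{-1/2}|\log h| .
\]

This loss requires no cross points. Consider two materials with arbitrary coefficients whose interface does not meet $\partial\Omega$. Assume that at each ridge the elements of each material form a connected set. If $\omega(C)>\omega(\partial C)$, then $C$ contains all elements at the ridge of the material with larger $\omega$. A level $k\in I(C)$ must then satisfy $h_k^2\rho'=\omega(C)$, where $\rho'$ belongs to the other material. Hence $n(C)\le1$ and $\Lambda=1$, so that $\kappa_m(\Bv A)\simeq\Theta$.

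These results agree qualitatively with the two-dimensional experiment of \cite{KXZ}, in which $\cJ(\omega)=10^8$. For opposite orderings and $\cJ(\rho)=10^8$, the V-cycle preconditioned iteration counts reported there grow from $23$ to $66$ over five refinements. They hardly depend on $\cJ(\rho)$ once it exceeds $10^4$, as the saturation of $\Theta$ at $h^{-1/2}$ suggests. Our lower bounds concern eigenvalues, and we do not claim lower bounds for iteration counts.

\end{document}
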